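\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\operatorname{E}}
\newcommand{\sref}[1]{\S~\ref{sec:#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}

\begin{document}

\title[Multishift couplers with small image]{Multishift Couplers with Small Image\\ on Every Interval and Every Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilson's layered multishift coupler is a random monotone function $f$ such that $f(x)-x$ is standard normal for each real $x$, and every interval of length $\ell$ has fewer than $2+\ell/2.35$ image points. In this article we find the best guarantee of this kind for large $\ell$, down to the constant term. For each $\varepsilon>0$, one monotone coupler maps all long intervals to at most
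$$\ell/\sqrt{2\pi}+\sqrt{(\log\ell)/\pi}+1+\varepsilon$$
points, and no monotone coupler achieves this with $1-\varepsilon$. We then turn to $\R^d$, where the layered coupler can lose a factor of $2^d$. We construct one exactly normal coupler which maps every ball and every axis-parallel box, of any size and position, to at most $O(d\log d)$ times the least possible number of points. A factor of $d+1$ is unavoidable.
\end{abstract}

\maketitle

\section{Multishift Coupling}

\subsection{Introduction}

By a multishift coupler for a probability density $p$ on $\R^d$ we mean a random function $f:\R^d\to\R^d$ such that $f(x)-x$ has density $p$ for each $x$. Algorithms based on coupling from the past use such functions to update a continuum of states at once. They benefit when bounded regions have few image points, and many of them need $f$ to be monotone.

For the standard normal distribution on $\R$, the layered coupler of \citet{wilson} is monotone and maps an interval of length $\ell$ to fewer than $2+\ell/2.35$ points. This guarantee is simultaneous: almost surely, the one function $f$ obeys it for all intervals, of all lengths and positions, even intervals chosen after $f$ is known. All of our upper bounds are simultaneous in this sense.

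The expected image size for the layered coupler is only $1+\ell/\sqrt{2\pi}$, where $\sqrt{2\pi}\doteq2.5066$. We show that this smaller rate can be guaranteed. For a monotone coupler the price is an unbounded second term, which we determine together with the third.

\begin{theorem}\label{thm:line}
Consider the standard normal distribution on $\R$.
\begin{enumerate}
\item[(a)] There is a monotone multishift coupler which almost surely maps every interval, of any length $\ell$, to fewer than
$$2+\min\left\{\frac{\ell}{2.35},\ \frac{\ell}{\sqrt{2\pi}}+\sqrt{\frac{\log(1+\ell)}{\pi}}\right\}\quad\text{points.}$$
\item[(b)] For each $\varepsilon>0$ there are a number $\ell_0$ and a monotone multishift coupler which almost surely maps every interval, of any length $\ell\ge\ell_0$, to at most
$$\frac{\ell}{\sqrt{2\pi}}+\sqrt{\frac{\log\ell}{\pi}}+1+\varepsilon\quad\text{points.}$$
\item[(c)] For each $\varepsilon>0$, no $\ell_0$ and no monotone multishift coupler satisfy the bound in \textup{(b)} with $1-\varepsilon$ in place of $1+\varepsilon$.
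\end{enumerate}
\end{theorem}

Wilson points out that the image size matters most in high dimension. Let $\varphi$ be the standard normal density on $\R^d$, and for a bounded nonempty set $A$ let
$$V(A)=\int_{\R^d}\sup_{x\in A}\varphi(y-x)\,dy .$$
No coupler maps $A$ to fewer than $V(A)$ points on average, even if it is designed for $A$ alone (\sref{lower-d}). For a box with sides $\ell_1,\dots,\ell_d$ we have $V=\prod_i(1+\ell_i/\sqrt{2\pi})$. The layered coupler, applied in each coordinate, guarantees $\prod_i(2+\ell_i/2.35)$ points. It does map some arbitrarily small cubes to $2^d$ points, although $V$ is then close to $1$. Our second theorem replaces this exponential loss by a nearly linear one.

\begin{theorem}\label{thm:space}
There is an absolute constant $C$ such that the following hold for the standard normal distribution on $\R^d$, for every $d\ge1$.
\begin{enumerate}
\item[(a)] Given bounded nonempty sets $A_1,\dots,A_K$, there is a multishift coupler such that almost surely, for all $j$ and all $v\in\R^d$,
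$$|f(A_j+v)|\le C\,\bigl(d\log(d+1)+\log K\bigr)\,V(A_j).$$
\item[(b)] There is a multishift coupler such that almost surely, for all Euclidean balls $A$ and all axis-parallel boxes $A$,
$$|f(A)|\le C\,d\log(d+1)\,V(A).$$
\item[(c)] The factor $C\,d\log(d+1)$ in \textup{(b)} cannot be replaced by any number smaller than $d+1$.
\end{enumerate}
\end{theorem}

\subsection{Comparison of multishift couplers}

We call the couplers of \sref{line} interleaved, and those of \sref{space} covering couplers. In the last row of the table, the first two couplers are applied separately in each coordinate.

\begin{center}\small
\begin{tabular}{|l||c|c|c|}
\hline
 & layered & interleaved & covering\\
\hline
exactly normal? & yes & yes & yes\\
\hline
monotone? & yes & yes & no\\
\hline
guarantee for long intervals in $\R$ & $\sim\ell/2.3548$ & $\sim\ell/\sqrt{2\pi}$ & $O(\ell)$\\
\hline
worst $|f(A)|/V(A)$ for boxes in $\R^d$ & $\ge2^d$ & $\ge2^d$ & $O(d\log d)$\\
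\hline
\end{tabular}
\end{center}

Both theorems concern image size, and we make no claim about the cost of sampling the couplers in them. A simple explicit variant, with the optimal rate but a larger second term, is given in \sref{normal}. The interleaved coupler also gives a deterministic bound for the exponential distribution (\sref{exponential}), where the layered coupler has none.

\subsection{Historical remarks and further reading}

The bisection coupler of \citet{green} has discrete image, and \citet{wilson} obtained monotonicity and a deterministic bound on the image size. In information theory these objects appear as randomized quantizers with exact error distribution \citep{hl}. The fixed-length guarantee of \citet[Proposition~2]{hlld} for normal noise is again $2+\ell/(2\sqrt{\log4})$, and we know of no better published bound for a coupler on the whole line. In higher dimension, \citet{ling} obtain exact error distributions by rejection sampling, with bounds on entropy rather than on worst-case image size.

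Without the requirement that $f(x)-x$ be normal, Theorem~\ref{thm:space} is close to results on sparse partitions. For $8\le\Gamma\le2d$, \citet[Theorem~5.1]{czumaj}, following \citet{filtser}, partition $\R^d$ into cells of diameter at most $1$ so that each set of diameter $1/\Gamma$ meets $e^{8d/\Gamma}O(d\log d)$ cells. Our factor $d\log d$ has the same origin as theirs, namely a periodic random covering checked on a fine net, a method that goes back to \citet{erdos}. What we add is the exact normal law, including its unbounded tails, and the comparison with $V(A)$ at all scales at once. The argument for Theorem~\ref{thm:space}(c) is the topological one used for secluded partitions \citep{secluded}. The quantity $V(A)$ is Shtarkov's integral, and for convex $A$ it is the Wills functional of $A/\sqrt{2\pi}$; see \citet{mourtada}.

On the line we use Wilson's layers unchanged, and alter how they are laid out. The computation in Claim~\ref{cl:palm} is the classical inversion formula of Palm theory. Claim~\ref{cl:balance} is a rearrangement device from scheduling \citep{hsu,coffman}. For related work on sequences with a given marginal and small partial sums, see \citet{wang}.

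\section{Interleaved Multishift Coupler}\label{sec:line}

\subsection{A different layer for each cell}

Let $p$ be a bounded unimodal density on $\R$ with mode $0$, and let $m=1/\sup p$. A \emph{layer} is a random pair $L\le0\le R$, of width $W=R-L>0$, such that
$$\Pr[L<z\le R]=m\,p(z)\quad\text{for almost every }z.$$
Integrating gives $\E W=m$. One may take, for instance, the level set of $p$ at a uniformly random height.

The layered coupler picks one layer, with probability proportional to its width, and cuts the whole line into cells of that width. Its worst case occurs when the layer is narrow. We instead give each cell its own layer, so that wide cells make up for narrow ones.

\begin{claim}\label{cl:palm}
Let $W_1,W_2,\dots$ be random variables such that the average of the laws of $W_1,\dots,W_n$ converges weakly to the law of $W$. Suppose that, for each $n$, any $n$ consecutive terms almost surely have sum at least $c_n$. Then there is a monotone multishift coupler for $p$ under which, almost surely, every interval with $n+2$ image points has length at least $c_n$.
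\end{claim}

\begin{proof}
First we make the sequence stationary. Put $W_i=0$ for $i\le0$, let $J$ be independent and uniform on $\{1,\dots,n\}$, and consider $(W_{J+i})_{i\in\Z}$. As $n\to\infty$ each coordinate converges in law to $W$, so these sequences are tight in $\R^{\Z}$. A shift changes their law by at most $1/n$ in total variation, so any subsequential limit is stationary. The bounds on consecutive sums are closed conditions, so they hold in the limit.

Call the limit $(W_i)_{i\in\Z}$ again. Given it, draw pairs $(L_i,R_i)$ independently from the conditional law of $(L,R)$ given $W=W_i$. Let $s_0=0$ and $s_{i+1}-s_i=W_i$. Since the $W_i$ are positive and stationary, $s_i\to\pm\infty$ as $i\to\pm\infty$. The coupler is as follows.
\begin{quote}
Random variables:\\
\hspace*{3ex}$(L_i,R_i)_{i\in\Z}$, with the above law reweighted by $W_0/m$\\
\hspace*{3ex}$\tau:=\operatorname{Uniform}(0,W_0)$\\
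Mapping:\\
\hspace*{3ex}$f(x)=s_i-\tau+R_i$ \quad when $s_i\le x+\tau<s_{i+1}$
\end{quote}
From one cell to the next, $f$ changes by $R_{i+1}-L_i\ge0$, so it is monotone. An interval with $n+2$ image points contains $n$ consecutive cells, so its length is at least $c_n$.

Now fix $x$ and a bounded measurable $\psi\ge0$. Substituting $v=x+\tau-s_i$ on the $i$th cell, and then shifting indices by $-i$, we get
\begin{align*}
\E\psi(f(x)-x)
&=\frac1m\sum_{i\in\Z}\E_0\int_0^{W_i}\mathbf 1\{0\le v-x+s_i<W_0\}\,\psi(R_i-v)\,dv\\
&=\frac1m\sum_{i\in\Z}\E_0\int_0^{W_0}\mathbf 1\{s_{-i}\le v-x<s_{-i+1}\}\,\psi(R_0-v)\,dv,
\end{align*}
where $\E_0$ refers to the stationary law before reweighting. The last indicators sum to $1$, which leaves $m^{-1}\E\int_L^R\psi=\int\psi\,p$.
\end{proof}

The next claim lets us treat the widths as if they were deterministic.

\begin{claim}\label{cl:balance}
Suppose we are given a sequence of distributions with means $a_1,a_2,\dots$, each supported on an interval of length $B$. There are random variables $W_1,W_2,\dots$ with these distributions such that $|\sum_i(W_i-a_i)|\le2B$ over every finite run of consecutive indices.
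\end{claim}

\begin{proof}
Let $S_n=\sum_{i\le n}(W_i-a_i)$. We arrange by induction that $S_n$ is supported on an interval of length $B$. Choose $W_{n+1}$ antithetically to $S_n$. That is, $(S_n,W_{n+1}-a_{n+1})$ has the law of $(\alpha(U),-\beta(U))$, where $U$ is uniform on $(0,1)$ and $\alpha,\beta$ are nondecreasing. Over any subinterval of $(0,1)$ the increments of $\alpha$ and $\beta$ both lie in $[0,B]$, so the increment of $\alpha-\beta$ lies in $[-B,B]$. This completes the induction. As $\E S_n=0$, we conclude that $|S_n|\le B$ for all $n$.
\end{proof}

\subsection{Unimodal distributions}

Let $w$ be the nonincreasing function on $(0,1]$ for which $w(U)$ has the law of $W$. For real $k\ge1$ let
$$H(k)=k\int_0^{1/k}w(u)\,du$$
be the mean width of the widest fraction $1/k$ of the layers. It is nondecreasing in $k$.

A \emph{schedule} partitions $(0,1]$ into countably many intervals, called classes, and assigns a class $I_i$ to each $i\ge1$, so that each class has limiting frequency equal to its length. Let $W_i$ have the law of $w$ at a uniform point of $I_i$, and let $a_i$ be its mean. The averaged laws of the $W_i$ then converge to that of $W$, as Claim~\ref{cl:palm} requires.

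In the \emph{ruler schedule}, $I_i=(2^{-j-1},2^{-j}]$ when $2^j$ is the largest power of $2$ dividing $i$.

\begin{claim}\label{cl:ruler}
For any nonincreasing integrable $w\ge0$ and any integer $k\ge1$, any $k-1$ consecutive means $a_i$ of the ruler schedule have sum at least $k\int_{1/k}^1w$.
\end{claim}

\begin{proof}
Let $\bar w$ be obtained by averaging $w$ on each class, and for $s\ge0$ let $q(s)$ be the measure of $\{\bar w>s\}$. If $q(s)\neq0$, then $q(s)=2^{-j}$ for some $j\ge0$, and $a_i>s$ exactly when $2^j$ divides $i$. Any $k-1$ consecutive integers include at least $\lfloor(k-1)2^{-j}\rfloor\ge k2^{-j}-1$ such $i$. Integrating over $s$,
$$\sum_i a_i\ge\int_0^\infty\max\{kq(s)-1,0\}\,ds=k\int_{1/k}^1\bar w .$$
Finally, $u\mapsto\int_u^1\bar w$ is a piecewise linear interpolant of the convex function $u\mapsto\int_u^1w$, and so lies above it.
\end{proof}

Suppose that $B=\sup_u\,[w(u/2)-w(u)]$ is finite. Since $k\int_{1/k}^1w=km-H(k)$, the three claims together give a monotone coupler under which every interval of length $\ell$ with $k+1$ image points, $k\ge1$, satisfies
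\begin{equation}\label{eq:general}
k+1\le\frac{\ell}{m}+1+\frac{H(k)+2B}{m}
\qquad\text{and}\qquad \ell\ge(k-1)\inf w .
\end{equation}

\subsection{Normal distribution}\label{sec:normal}

Here $m=\sqrt{2\pi}$. Write $r(y)=\sqrt{-2\log y}$. Wilson's layers are $L=-r(1-Y)$ and $R=r(Y)$, with $Y$ uniform on $(0,1)$.

Their width $r(y)+r(1-y)$ is decreasing on $(0,1/2]$. To see this, note that $r'(y)=-1/(y\,r(y))$, so the width has negative derivative exactly when $\chi(y)<\chi(1-y)$, where $\chi(y)=y\log(1/y)/(1-y)$. The function $\chi$ is increasing, because $(1-y)^2\chi'(y)=\log(1/y)-1+y>0$. Therefore
$$w(u)=r(u/2)+r(1-u/2),\qquad \inf w=w(1)=2\sqrt{\log4}>2.35 .$$
The second summand of $w$ is increasing in $u$, so
\begin{equation}\label{eq:osc}
w(u/2)-w(u)\le r(u/4)-r(u/2).
\end{equation}
The right side tends to $0$ with $u$ and is largest at $u=1$, which gives $B<0.49$. Applying Jensen's inequality to each summand of $w$, and using $-2\log(1-u/2)\le u\log4$, we get
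\begin{equation}\label{eq:H}
\frac{H(k)}{m}\le\sqrt{\frac{\log(2ek)}{\pi}}+\sqrt{\frac{\log2}{2\pi k}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:line}(a)]
Let an interval of length $\ell$ have $k+1$ image points. The bound is clear when $k\le1$, since two image points force $\ell>0$, so let $k\ge2$. The second part of \eqref{eq:general} gives $k+1<2+\ell/2.35$, and also $1+\ell\ge1.67k$. The difference
$$\sqrt{\log(2ek)/\pi}-\sqrt{\log(1.67k)/\pi}$$
decreases in $k$, and is below $0.26$ at $k=2$. The last term of \eqref{eq:H} is below $0.24$, and $2B/m<0.4$. So the first part of \eqref{eq:general} gives $k+1<\ell/m+\sqrt{\log(1+\ell)/\pi}+1.9$.
\end{proof}

\noindent\textit{Remark:}
The optimal rate can also be had explicitly. Use the layers at heights $Y_i=Y_0+i\theta\bmod1$, where $\theta$ is the golden ratio. For uniform $Y_0$ this sequence is already stationary, so the coupler in Claim~\ref{cl:palm} is specified by the two numbers $Y_0$ and $\tau$. Any $n$ consecutive heights have discrepancy $O((\log n)/n)$, and by Koksma's inequality the average of a function over them differs from its integral by at most the discrepancy times its total variation \citep[Chapter~2]{kuipers}. Apply this to the width truncated at $w(1/n)$. The truncated width has variation $O(\sqrt{\log n})$ and mean at least $m-H(n)/n$. Hence long intervals have at most $\ell/\sqrt{2\pi}+O((\log\ell)^{3/2})$ image points.

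\subsection{The constant term}

To prove Theorem~\ref{thm:line}(b) we must remove the term $2B/m$ from \eqref{eq:general}. For this we split the common widths into finer classes, which we schedule periodically.

Fix $0<\varepsilon<0.1$ and let $N$ be a large integer. The \emph{common classes} are $(j/N,(j+1)/N]$ for $1\le j<N$. Let $x_j$ be $m$ minus the mean of $w$ on the $j$th of them, and let $h=H(N)-m$. Then $\sum_jx_j=h$ and $-h\le x_j<1$.

\begin{claim}\label{cl:order}
For large $N$, the numbers $x_j$ can be ordered so that all their partial sums lie in $[0,h+\varepsilon]$.
\end{claim}

\begin{proof}
Call $x_j$ a \emph{small step} if $\varepsilon/2\le x_j\le\varepsilon$, and a \emph{big drop} if $x_j<1-h$. (For large $N$ we have $h>1$.) The function $w$ decreases continuously from $\infty$ to $w(1)<m-\varepsilon$, so there are at least $cN$ small steps, where $c=c(\varepsilon)>0$. If $x_j$ is a big drop, then
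$$\sqrt{2\log(2N/j)}+1.2\ \ge\ w(j/N)\ >\ H(N)-1\ \ge\ \sqrt{2\log N}-1 ,$$
so $j\le2\exp(2.2\sqrt{2\log N})$. There are thus only $N^{o(1)}$ big drops.

Place the negative terms one at a time, big drops first. Before placing a negative term $x$, insert unused positive terms until the running sum is at least $|x|$.

Before a big drop, insert only small steps. Each big drop needs at most $2h/\varepsilon+1=O(\sqrt{\log N})$ of them, so the supply suffices for large $N$. The running sum stays at most $h+\varepsilon$.

Before any other negative term, insert arbitrary positive terms. The supply suffices because the total of all terms is $h\ge0$. These insertions do not take the running sum above $|x|+1\le h$.

At the end, append the remaining nonnegative terms, which bring the sum up to $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(b)]
Assign the common classes to the indices $1,\dots,N-1$ in the order of Claim~\ref{cl:order}, and repeat with period $N$. To the index $Ni$ assign the $i$th class of the ruler schedule, scaled by $1/N$. This is a schedule.

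Consider $k-1$ consecutive indices, of which $k'-1$ are multiples of $N$. If $a_i$ were equal to $H(N)$ at every multiple of $N$, then the partial sums of $m-a_i$ would be periodic and would lie in $[0,h+\varepsilon]$. The sum of our $k-1$ means would then be at least
$$(k-1)m-h-\varepsilon=km-H(N)-\varepsilon .$$
By Claim~\ref{cl:ruler}, applied to $u\mapsto w(u/N)$, the true means at these multiples of $N$ have sum at least $k'H(N)-H(Nk')$. This falls short of $(k'-1)H(N)$ by $H(Nk')-H(N)$. As $k'\le k$, we obtain
$$\sum_i a_i\ge km-H(Nk)-\varepsilon .$$

Each class has the form $(u,u']$ with $u'\le2u$ and $u'-u\le1/N$. By \eqref{eq:osc} near $0$, and uniform continuity elsewhere, $w$ varies by at most $\varepsilon/2$ on every class once $N$ is large. Fix such an $N$. Claims~\ref{cl:balance} and~\ref{cl:palm} give a monotone coupler under which an interval of length $\ell$ with $k+1$ image points, $k\ge1$, satisfies
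$$k+1\le\frac{\ell}{m}+1+\frac{H(Nk)+2\varepsilon}{m}\qquad\text{and}\qquad k\le1+\frac{\ell}{2.35}.$$
For $\ell\ge2$ we thus have $k\le\ell$, and \eqref{eq:H} gives $H(Nk)/m\le H(N\ell)/m\le\sqrt{(\log\ell)/\pi}+o(1)$ as $\ell\to\infty$. Since $2/m<1$, the result follows.
\end{proof}

\subsection{Lower bound for monotone couplers}

A normal coupler must occasionally move a point a long way. A monotone one can do so only by using a long cell or by spending an extra cell, and either choice crowds the remaining cells. The following claim makes this precise, without assuming that the coupler is stationary or built from layers.

\begin{claim}\label{cl:lower}
Let $D\ge0$ and $\Lambda>0$. Suppose that a monotone multishift coupler for the standard normal distribution almost surely maps every interval of length $\ell\le\Lambda$ to at most $\ell/m+1+D$ points. Then for $0<\eta\le1$,
$$\frac{\eta}{m}\,e^{-\pi(D+\eta)^2}\le\frac{D}{\Lambda}.$$
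\end{claim}

\begin{proof}
Almost surely $f$ is a step function. An open interval containing $q$ jumps has at least $q+1$ image points, so any interval of length $\ell<\Lambda$ contains at most $\ell/m+D$ jumps. By cutting it into $\lfloor\ell/\Lambda\rfloor+1$ equal parts, we see that an interval of arbitrary length $\ell$ contains at most $\ell/m+D+D\ell/\Lambda$ jumps. We may now pass to the right-continuous version of $f$, which is jointly measurable and has the same jumps and marginal laws.

Let $t=m(D+\eta)$ and $T>0$. The jumps cut $(0,T)$ into $Q$ open cells, of which $Q'$ have length at least $t$. Deleting these long cells leaves at most $Q'+1$ intervals (possibly single points), of total length at most $T-tQ'$, which contain all $Q-1$ jumps. Hence
$$Q-1\le(T-tQ')/m+D(Q'+1)+DT/\Lambda,$$
or equivalently
\begin{equation}\label{eq:cells}
Q+\eta Q'\le T/m+DT/\Lambda+D+1 .
\end{equation}

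Let $n(z)$ be the number of cells on which $f(x)-x$ takes the value $z$. On each cell this function has slope $-1$. A cell on which it takes both values $z$ and $z+t$ is therefore long, so
$$n(z)+\eta\,n(z+t)\le Q+\eta Q'.$$
For the same reason $\int_0^T\psi(f(x)-x)\,dx=\int\psi(z)\,n(z)\,dz$ for measurable $\psi\ge0$, so $\E n(z)=T\varphi(z)$ for almost every $z$. Taking expectations and using \eqref{eq:cells},
$$\varphi(z)+\eta\,\varphi(z+t)\le1/m+D/\Lambda+(D+1)/T .$$
By continuity this holds for every $z$. Put $z=0$, where $\varphi(0)=1/m$, and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(c)]
We may assume $\varepsilon<1$. Suppose that such a coupler exists. Intervals shorter than $\ell_0$ then have boundedly many image points. So for all large $\Lambda$, Claim~\ref{cl:lower} applies with $D=\sqrt{(\log\Lambda)/\pi}-\varepsilon$. Taking $\eta=\varepsilon/2$ gives
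$$\frac{\varepsilon}{2m}\exp\Bigl(\varepsilon\sqrt{\pi\log\Lambda}-\pi\varepsilon^2/4\Bigr)\le\sqrt{(\log\Lambda)/\pi},$$
which is false for large $\Lambda$.
\end{proof}

\subsection{Exponential distribution}\label{sec:exponential}

For the exponential distribution with mean $1$ we take $L=0$, so that $m=1$ and $w(u)=\log(1/u)$. The layers can be arbitrarily narrow, which is why the layered coupler has unbounded image size. But $H(k)=1+\log k$ and $B=\log2$, so \eqref{eq:general} reads $k+1\le\ell+2+\log(4k)$. The interleaved coupler therefore maps every interval of length $\ell$ to at most $\ell+\log(1+\ell)+O(1)$ points.

\section{Multidimensional Normal Distribution}\label{sec:space}

In this section $\gamma$ is the standard normal law on $\R^d$, $Z$ has law $\gamma$, and $m=\sqrt{2\pi}$.

\subsection{Lower bounds}\label{sec:lower-d}

We first recall the standard reason that $V(A)$ is a lower bound. For finite $A$, partition $\R^d$ into the Voronoi regions $D_x$ of the points $x\in A$. The points $x$ with $f(x)\in D_x$ have distinct images, so
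$$\E|f(A)|\ge\sum_{x\in A}\Pr[f(x)\in D_x]=V(A).$$
For general $A$, take finite sets increasing to a dense subset.

\begin{proof}[Proof of Theorem~\ref{thm:space}(c)]
We use Lebesgue's covering theorem: if finitely many closed sets cover a $d$-dimensional cube and none meets two opposite faces, then some point lies in $d+1$ of them.

Fix $\varepsilon>0$. Cut $[0,n\varepsilon]^d$ into closed cubes of side $\varepsilon$, and color each by the value of $f$ at its center. By a union bound, with probability tending to $1$ as $n\to\infty$, all $n^d$ centers satisfy $|f(x)-x|<(n-1)\varepsilon/2$. In that event no color meets two opposite faces, so cubes of $d+1$ different colors share a point. Their centers lie in one axis-parallel cube of side $\varepsilon$. This cube has at least $d+1$ image points, while its value of $V$ is $(1+\varepsilon/m)^d$. Now let $\varepsilon\to0$.
\end{proof}

\noindent\textit{Remark:}
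To do better than $2^d$ one has to give up coordinatewise monotonicity. If $f$ is monotone and $j\neq i$, then $f_i(x)$ and $f_i(x+te_j)$ are ordered and have the same law, so they are almost surely equal. On rational points, then, $f_i$ depends only on $x_i$. Each $f_i$ is almost surely nonconstant, so some arbitrarily small cubes have $2^d$ image points.

\subsection{Layers in $\R^d$}

For $y\in\R^d$ and $0<t<\varphi(0)$, the \emph{layer} $(y,t)$ is the open ball $\{x:\varphi(y-x)>t\}$. It has center $y$ and radius $\rho(t)=\sqrt{2\log(\varphi(0)/t)}$. Under the measure $dy\,dt$, the layers meeting $A$ have total measure $V(A)$. The layers which contain $x$ and have center in $x+S$ have total measure $\gamma(S)$.

Our plan is to build a random family of layers in which these counts are within constant factors of a common multiple of their measures. Sending $x$ to the center of a layer containing it then gives the normal law up to a constant factor, and a bounded number of rejection steps makes the law exact.

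Let $\delta=1/(2\sqrt d)$, so that every point is within distance $\delta$ of the grid $d^{-1}\Z^d$. Write $A^\delta=A+\{v:|v|\le\delta\}$.

\begin{claim}\label{cl:V}
Let $A$ be bounded and nonempty.
\begin{enumerate}
\item[(i)] $V(A^\delta)\le2V(A)$.
\item[(ii)] Let $\rho\ge4d$, and place an open ball of radius at most $\rho$ at each point of a translate of $4\rho\Z^d$. Then at most $2V(A)$ of these balls meet $A$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Let $\tilde\varphi$ be the centered normal density with covariance $(1+1/d)I$. Maximizing the ratio over $z$ shows that for $|v|\le\delta$,
$$\varphi(z-v)\le(1+1/d)^{d/2}e^{d|v|^2/2}\,\tilde\varphi(z)\le e^{5/8}\tilde\varphi(z)\le2\tilde\varphi(z).$$
Since $\tilde\varphi(z)=\E\varphi(z-Z/\sqrt d)$, it follows that
$$\sup_{x\in A^\delta}\varphi(y-x)\le2\E\sup_{x\in A}\varphi(y-Z/\sqrt d-x).$$
Integrate over $y$.

(ii) Choose a point of $A$ in each ball that meets $A$. The chosen points are more than $2\rho$ apart, so the balls of radius $\rho$ around them are disjoint. Each of these contributes at least $\Pr[|Z|<\rho]\ge1-d/\rho^2\ge1/2$ to the integral defining $V(A)$.
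\end{proof}

\subsection{A random covering}

Given $A_1,\dots,A_K$, let $A_0=\{0\}$, so that $V(A_0)=1$, and put
$$M=\bigl\lceil32\bigl(d\log(128d^2)+\log(2K+4)\bigr)\bigr\rceil .$$
Then $M\ge\max\{30,4d\}$. Also $d\log(4Md)\le d\log(128d^2)+M/32$, so
\begin{equation}\label{eq:union}
(K+2)(4Md)^de^{-M/16}\le1/2 .
\end{equation}

\begin{claim}\label{cl:cover}
There is a random family of layers, with translation-invariant law, such that:
\begin{enumerate}
\item[(1)] its intensity measure lies between $\frac M2\,dy\,dt$ and $2M\,dy\,dt$;
\item[(2)] almost surely, every point lies in at least $M/4$ layers;
\item[(3)] almost surely, for $0\le j\le K$, every translate of $A_j$ meets at most $9M\,V(A_j)$ layers.
\end{enumerate}
\end{claim}

\begin{proof}
Define $t_0$ by $\rho(t_0)=M$. We construct the large layers ($t<t_0$) and the small layers ($t\ge t_0$) independently.

\smallskip\noindent\emph{Large layers.}
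To keep different radii from piling up, we use only one large radius in each realization. For $\rho\ge M$ we have $\varphi(0)(4\rho)^d\le(2\rho)^d\le e^{d\rho}\le e^{\rho^2/4}$, so
\begin{equation}\label{eq:tail}
\int_0^{t_0}(4\rho(t))^d\,dt=\varphi(0)\int_M^\infty(4\rho)^d\rho\,e^{-\rho^2/2}\,d\rho\le2e^{-M^2/4}\le\frac1M .
\end{equation}
Choose $t\in(0,t_0)$ with the sub-probability density $M(4\rho(t))^d$, and take the layers $(y,t)$ with $y$ in a uniformly random translate of $4\rho(t)\Z^d$. With the remaining probability take no large layers. The intensity on $\{t<t_0\}$ is exactly $M\,dy\,dt$. By Claim~\ref{cl:V}(ii), any bounded set $A$ meets at most $2V(A)$ large layers.

\smallskip\noindent\emph{Small layers.}
Let $\Pi$ be a Poisson process with intensity $M\,dy\,dt$ on $(\R^d/4M\Z^d)\times[t_0,\varphi(0))$. Each point of $\Pi$ stands for a periodic family of layers of radius at most $M$. Call $\Pi$ \emph{good} if the following hold for each of the $(4Md)^d$ grid points $v\in d^{-1}\Z^d/4M\Z^d$.
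\begin{itemize}
\item For $0\le j\le K$, at most $4M\,V(A_j^\delta)$ layers meet $A_j^\delta+v$.
\item At least $M/4$ layers contain the closed ball of radius $\delta$ about $v$.
\end{itemize}
Call $\Pi$ \emph{very good} if the same holds with $2M\,V(A_j^\delta)$ in the first condition. We check that $\Pi$ is very good with probability at least $1/2$.

For the first condition, let $X$ be the number of layers meeting $A_j^\delta+v$, divided by $2V(A_j^\delta)$. Then $\E X\le M/2$. By Claim~\ref{cl:V}(ii), each point of $\Pi$ contributes an amount $b\in[0,1]$ to $X$. Since $e^b-1\le(e-1)b$, the exponential formula for Poisson sums gives $\E e^X\le e^{(e-1)M/2}$. Hence
$$\Pr[X>M]\le e^{-(3-e)M/2}\le e^{-M/16}.$$

For the second condition, the layers of all radii which contain the given ball have measure
$$\varphi(0)\int e^{-(|y|+\delta)^2/2}\,dy=\E e^{-\delta|Z|-\delta^2/2}\ge e^{-5/8}>0.535,$$
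by Jensen's inequality. By \eqref{eq:tail}, large layers account for at most $1/M\le1/30$ of this. Each point of $\Pi$ supplies at most one layer containing the ball, so the count is Poisson with some mean $\lambda\ge M/2$. It is below $\lambda/2$ with probability at most $e^{-\lambda/8}\le e^{-M/16}$. A union bound and \eqref{eq:union} now give $\Pr[\Pi\text{ is very good}]\ge1/2$.

Condition $\Pi$ on being good. Mecke's formula \citep[Theorem~4.1]{last} states that, for measurable $F\ge0$,
$$\E\sum_{\xi\in\Pi}F(\xi,\Pi)=M\int\E F(\xi,\Pi\cup\{\xi\})\,d\xi .$$
So the conditioned process has intensity
$$M\,\frac{\Pr[\Pi\cup\{\xi\}\text{ is good}]}{\Pr[\Pi\text{ is good}]}\,d\xi .$$
By Claim~\ref{cl:V}(ii), adding any one point to a very good configuration leaves it good. Both probabilities therefore lie in $[1/2,1]$, and the intensity has density between $M/2$ and $2M$.

In a good configuration every point lies in at least $M/4$ small layers. Every translate of $A_j$ is contained in $A_j^\delta+v$ for some grid point $v$, so by Claim~\ref{cl:V}(i) it meets at most $8M\,V(A_j)$ small layers. Finally, translate the small layers by an independent uniform element of the torus. This makes their law translation-invariant and preserves all these bounds. Together with the large layers they satisfy (1)--(3).
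\end{proof}

\subsection{Making the distribution exact}

\begin{proof}[Proof of Theorem~\ref{thm:space}(a)]
Give the layers of Claim~\ref{cl:cover} independent uniform labels. Let $g(x)$ be the center of the layer with least label among those containing $x$. By (3), $g$ maps every translate of $A_j$ to at most $9M\,V(A_j)$ points.

By translation invariance, the law $\nu$ of $g(x)-x$ does not depend on $x$. By (2) and by (3) with $j=0$, each layer containing $x$ is selected with conditional probability between $1/(9M)$ and $4/M$. By (1), the expected number of such layers with center in $x+S$ is between $M\gamma(S)/2$ and $2M\gamma(S)$. Hence $\gamma/18\le\nu\le8\gamma$, and the density $\kappa=d\gamma/d\nu$ may be taken to lie in $[1/8,18]$. The coupler is as follows.
\begin{quote}
Parameters:\\
\hspace*{3ex}$\alpha=1-8^{-1/49}$\\
\hspace*{3ex}$a(z)=\alpha\,(8\kappa(z)-1)/7$\\
Random variables (all independent):\\
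\hspace*{3ex}$g_1,\dots,g_{50}:=$ copies of $g$\\
\hspace*{3ex}$U_1,\dots,U_{49}:=\operatorname{Uniform}(0,1)$\\
Mapping:\\
\hspace*{3ex}$f(x)=g_i(x)$ for the first $i\le49$ with $U_i<a(g_i(x)-x)$\\
\hspace*{3ex}$f(x)=g_{50}(x)$ if there is no such $i$
\end{quote}
Since $\alpha\le(\log8)/49<1/21$, we have $0\le a\le1$. For fixed $x$, the trials are independent and each succeeds with probability $\int a\,d\nu=\alpha$. Given success, the displacement has law $(8\gamma-\nu)/7$. All $49$ trials fail with probability $1/8$. Thus $f(x)-x$ has law
$$\frac78\cdot\frac{8\gamma-\nu}{7}+\frac18\,\nu=\gamma .$$
The image of a set under $f$ lies in the union of its images under $g_1,\dots,g_{50}$. So $|f(A_j+v)|\le450M\,V(A_j)$ for all $j$ and $v$.
\end{proof}

\subsection{Boxes and balls}

\begin{proof}[Proof of Theorem~\ref{thm:space}(b)]
Apply part (a) to the following list of closed sets:
\begin{itemize}
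\item the boxes $\prod_i[0,\ell_i']$ whose sides are multiples of $1/d$ in $[0,3d]$;
\item the balls about $0$ whose radii are multiples of $\delta$ in $[0,3d^3+\delta]$.
\end{itemize}
For this list $\log K=O(d\log(d+1))$. It is enough to cover any box or ball $A$ by translates of listed sets whose values of $V$ sum to at most $e^2V(A)$.

For a box, cut each side, of length $\ell$ say, into $q=\lfloor\ell/(3d)\rfloor+1$ equal parts. Round their length up to a multiple $\ell'\le3d$ of $1/d$. As $1<m<3$,
$$q\,(1+\ell'/m)\le(1+1/d)(q+\ell/m)\le(1+1/d)^2(1+\ell/m).$$
Multiplying over the $d$ coordinates gives the required bound.

A ball of radius at most $3d^3$ is covered by one listed ball whose radius is larger by at most $\delta$. By Claim~\ref{cl:V}(i) this at most doubles $V$.

A larger ball $A$ is covered by the cubes of a grid of side $3d$ that meet it. Each cube has $V=(1+3d/m)^d$, which is at most $e\,m^{-d}$ times its volume. The cubes have diameter $3d^{3/2}$, so they lie in the ball obtained by dilating $A$ about its center by $1+1/d$. Their values of $V$ therefore sum to at most $e^2m^{-d}\operatorname{vol}(A)\le e^2V(A)$.
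\end{proof}

\subsection{Possible extensions}

The best factor in Theorem~\ref{thm:space}(b) lies between $d+1$ and $O(d\log d)$, and we have not determined whether the logarithm is needed. For use in perfect sampling one would also like a coupler with a polynomial factor that can be evaluated in time polynomial in $d$. On the line, the coupler in Theorem~\ref{thm:line}(b) depends on $\varepsilon$, and we leave open whether a single coupler attains the constant term $1+o(1)$.

\end{document}
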